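\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{define}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Ch}{\mathrm{Ch}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{The Sum-Product Theorem: A Short Proof by Homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many inference problems ask for the sum of a function over a semiring. The
sum-product theorem of Friesen and Domingos says that this takes linear time
when the function is given by a decomposable circuit. Existing proofs for
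general semirings correct each sum node for the variables that its children
omit. The correction is either assumed to be free or computed by a separate
procedure, which can take quadratic time. In this paper, we give a proof that
never asks which variables are omitted. The sum is a single value of the
circuit's homogenization, and homogenizing requires only the degree of each
node. The argument uses one identity and no lemmas, and is the same in every
commutative semiring. For bounded domains, it also removes the assumption that
the corrections are free.
\end{abstract}

\section{Introduction}

Summing a function of many variables is the core of satisfiability, model
counting, probabilistic inference and optimization, and is intractable in
general. It becomes easy when the function is built from sums and products and
no product has two factors with a variable in common. This condition, called
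decomposability, underlies decomposable negation normal form \citep{Darwiche01}
and sum-product networks \citep{Poon11}. \citet{Friesen16} showed that it
suffices in any commutative semiring.

Their proof is an induction that sums each node over its own variables. The
induction is short, but it leaves something to be supplied. The children of a
sum node may have different variables, so each child needs a factor that
accounts for the ones it lacks. The proof assumes that these factors cost
constant time. An appendix then discusses them in three cases (idempotent sums,
semirings with division, and the rest) and gives a general bound that can be
quadratic.

In this paper, we replace the induction on sums, the assumption and the three
cases by one observation: with domains of equal size, the correction to a
product of leaves depends only on \emph{how many} leaves it has. It can
therefore be read off from degrees. We first prove the theorem in this way and
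compare the proof with earlier ones. We then give the resulting algorithm and
its consequences in particular semirings. An appendix, which the proof does not
use, gives evidence that the step we omit cannot be done in linear time.

\section{The sum-product theorem}
\label{sec:spt}

Let $\Xb=(X_1,\dots,X_n)$ be variables with finite nonempty domains
$\X_1,\dots,\X_n$, and let $\X=\X_1\times\dots\times\X_n$.

\begin{define}
A \emph{commutative semiring} $(R,\oplus,\otimes,0,1)$ consists of commutative
monoids $(R,\oplus,0)$ and $(R,\otimes,1)$ such that $\otimes$ distributes over
$\oplus$ and $0\otimes a=0$ for every $a\in R$.
\end{define}

We write products in $R$ by juxtaposition. As an element of $R$, a positive
integer $d$ means $1\oplus\dots\oplus1$ with $d$ summands.

\begin{define}
A \emph{sum-product function} (SPF) is a rooted directed acyclic graph whose
internal nodes compute the sum or the product of their children. Each leaf is a
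constant in $R$ or a univariate function $\phi:\X_j\to R$. The \emph{scope}
$\Xb_v$ of a node $v$ is the set of variables at or below it. The SPF is
\emph{decomposable} if the children of each product node have pairwise disjoint
scopes.
\end{define}

The size $|S|\ge1$ of an SPF $S$ is its number of edges. Its root has scope
$\Xb$, so $n\le|S|$. For a leaf $\phi$ on $X_j$, let
$\bar\phi=\bigoplus_{x\in\X_j}\phi(x)$. As in \citet{Friesen16}, semiring
operations and leaf evaluations take constant time, and domain sizes count as
constants, so each $\bar\phi$ takes constant time.
Corollary~\ref{cor:unbounded} covers unbounded domains.

\begin{thm}[Sum-product theorem; \citealp{Friesen16}]
\label{thm:spt}
If $S$ is a decomposable SPF over a commutative semiring, then
$\bigoplus_{\x\in\X}S(\x)$ is computable in time $O(|S|)$.
\end{thm}

\begin{proof}
Suppose first that every variable has $d$ values. Imagine $S$ multiplied out,
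with no terms collected or dropped. By decomposability, each term is a constant
$a$ times $k\le n$ leaves $\phi_1,\dots,\phi_k$ on distinct variables. By
distributivity,
\begin{equation}
\label{eq:term}
\bigoplus_{\x\in\X} a\,\phi_1\cdots\phi_k
\;=\; a\,\bar\phi_1\cdots\bar\phi_k\,d^{\,n-k}.
\end{equation}
So it suffices to pad every term to degree $n$ with a new symbol $u$, and then
evaluate the circuit once, with each $\phi$ set to $\bar\phi$ and $u$ set to
$d$.

The padding can be done on the circuit itself. Give constants degree $0$, and
give univariate leaves and $u$ degree $1$. Add degrees at product nodes and take
their maximum at sum nodes. Then $\deg v$ is the largest degree of a term of
$v$, so $\deg v\le n$. On each edge from a sum node $v$ to a child $c$, insert
the factor $u^{\deg v-\deg c}$. This changes terms only by powers of $u$ and,
from the leaves up, gives every term of each node $v$ degree exactly $\deg v$.
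Multiplying the root $r$ by $u^{n-\deg r}$ completes the padding. The degrees
and the evaluation take one pass each, and the inserted factors come from the
table $1,d,\dots,d^{\,n}$. The total time is $O(|S|)$.

If the domain sizes differ, the last factor of \eqref{eq:term} becomes
$\bigotimes_d d^{\,n_d-k_d}$, where $n_d$ and $k_d$ count the $d$-valued
variables in $S$ and in the term. Pad as above for each of the boundedly many
sizes $d$, with a symbol $u_d$, counting only $u_d$ and the leaves on $d$-valued
variables toward the degree.
\end{proof}

Call $\bigotimes_{X_j\in\Xb_v\setminus\Xb_c}|\X_j|$ the \emph{gap factor} of the
edge from a sum node $v$ to its child $c$. These are the factors that
\citet{Friesen16} assume to be available in constant time. We did not need that
assumption. If it is granted, the same proof needs no bound on the domains, so
the original theorem is recovered under either reading of its cost model.

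\begin{corollary}
\label{cor:unbounded}
Theorem~\ref{thm:spt} holds for finite domains of any size if leaf sums and gap
factors are available in constant time.
\end{corollary}

\begin{proof}
Pad with one symbol $u_j$ per variable, and set $u_j$ to $|\X_j|$. The degree of
a node in $X_j$ is $1$ if $X_j$ is in its scope and $0$ otherwise. Hence the
root needs no padding, and the padding of each edge evaluates to its gap factor,
which is given.
\end{proof}

The closest earlier arguments are the original induction and \emph{smoothing}
\citep{Darwiche00}. Smoothing inserts the missing variables under each sum node,
after which one evaluation gives the sum in any semiring
\citep{Kimmig12,Wang24}. It takes time $O(n|S|)$ in general. \citet{Shih19}
reduce this to nearly linear time for structured circuits, using an algorithm
for semigroup range sums. In work on approximate counting, \citet{deColnet26}
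represent each set of missing variables by one leaf. This keeps the size linear,
but their construction time is still $O(n|S|)$. All of these arguments work with
a set of variables at each node. In our terms they use a different padding
symbol for every variable, as in Corollary~\ref{cor:unbounded}. Once variables
share a symbol, an integer replaces the set, and the running time needs no
separate argument.

There is also a well-known shortcut when the domain sizes are invertible in $R$:
evaluate $S$ at the averages of its leaves and multiply by $|\X|$. See the
neutral labelings of \citet{Kimmig12} and Proposition~2 of \citet{Broadrick24}.
This is shorter still, but it does not prove the full theorem. For example, with
Boolean variables it is unavailable in the integers modulo an even number. Our
proof can be viewed as that shortcut with its denominators cleared.

Neither of our ingredients is new. Reasoning about a circuit through its
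expansion is standard \citep{Jerrum82,Poon11,Martens14}. Homogenizing with an
extra variable is classical, and doing it gate by gate is folklore. A similar
padding, by a power of two for skipped levels, is used to count the solutions of
an ordered binary decision diagram \citep[Section~7.1.4]{Knuth11}. Our
contribution is to observe that degrees can stand in for scopes in an arbitrary
decomposable SPF. We do not know of an earlier proof of the theorem along these
lines.

\section{Inference without scopes}

Algorithm~\ref{alg:sum} carries out the proof in a single pass when all domains
have size $d$. It does not build the padded circuit, and it never checks which
variable a leaf belongs to. With several domain sizes, it would keep one integer
$k_v$ per size.

\begin{algorithm}[ht]
\caption{Sum a decomposable SPF by homogenization.}
\label{alg:sum}
\begin{algorithmic}[1]
\Require a decomposable SPF $S$ with root $r$, on $n$ variables with $d$ values each
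\Ensure $\bigoplus_{\x\in\X}S(\x)$
\State tabulate $1,d,\dots,d^{\,n}$ in $R$
\For{each node $v$, after its children $\Ch(v)$}
  \If{$v$ is a constant $a$}
    \State $k_v\gets0$;\quad $z_v\gets a$
  \ElsIf{$v$ is a univariate leaf $\phi$}
    \State $k_v\gets1$;\quad $z_v\gets\bar\phi$
  \ElsIf{$v$ is a product node}
    \State $k_v\gets\sum_{c\in\Ch(v)}k_c$;\quad
           $z_v\gets\bigotimes_{c\in\Ch(v)}z_c$
  \Else
    \State $k_v\gets\max_{c\in\Ch(v)}k_c$;\quad
           $z_v\gets\bigoplus_{c\in\Ch(v)}d^{\,k_v-k_c}z_c$
  \EndIf
\EndFor
\State \Return $d^{\,n-k_r}z_r$
\end{algorithmic}
\end{algorithm}

For example, let $S=\big(f(X_1)\oplus g(X_2)\big)h(X_3)\oplus a$. The padded
circuit is $u\big((f\oplus g)h\oplus u^2a\big)$, and the algorithm returns
$d\big((\bar f\oplus\bar g)\bar h\oplus d^2a\big)$. The node $f\oplus g$ has two
variables but degree one, and its edges are not padded. Its value
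$\bar f\oplus\bar g$ differs in general from its sum over its scope, which is
$d(\bar f\oplus\bar g)$. Thus the algorithm does not compute the intermediate
sums of the original proof. Appendix~\ref{app:hard} shows that computing all of
those sums in linear time, given only the circuit, would solve the orthogonal
vectors problem in randomized linear time.

\section{Applications to specific semirings}

The proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{Logical inference}

If $1\oplus1=1$, then $d=1$ in $R$ and the padding has no effect. In the Boolean
semiring this gives the satisfiability test of \citet{Darwiche01} for
decomposable negation normal form (NNF), that is, for decomposable SPFs whose
univariate leaves are literals. An NNF is \emph{deterministic} if no assignment
satisfies two children of the same OR node. Since our proof does not divide, it
applies to counting with any modulus.

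\begin{corollary}
\label{cor:count}
For every $q\ge2$, the number of models of a deterministic, decomposable NNF $S$
can be found modulo $q$ in time $O(|S|)$, counting operations modulo $q$ at unit
cost.
\end{corollary}

\subsection{Integration and optimization}

The proof uses only that summation is additive and satisfies \eqref{eq:term}. It
therefore also gives the continuous extensions of \citet{Friesen16}. For
integration, let each $\X_j$ carry a $\sigma$-finite measure $\mu_j$, and define
gap factors with $\mu_j(\X_j)$ in place of $|\X_j|$.

\begin{corollary}
\label{cor:cont}
Let $S$ be a decomposable SPF of real variables.
(i) Over $(\mathbb{R}_+,+,\times,0,1)$, if the leaf integrals and gap factors
are finite and available in constant time, then the integral of $S$ is
computable in time $O(|S|)$.
(ii) Over $(\mathbb{R}\cup\{\infty\},\min,+,\infty,0)$, if the leaf minima exist
and are available in constant time, then the minimum of $S$ is computable in
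time $O(|S|)$.
\end{corollary}

\section{Conclusion}

This paper proved the sum-product theorem by showing that the sum of a
decomposable SPF is one value of its homogenization. Decomposability is needed
only to ensure that no term repeats a variable. For bounded domains the proof
computes no scopes, makes no distinction between semirings, and assumes nothing
about gap factors. The last of these savings depends on there being few distinct
domain sizes. It does not give linear-time smoothing, nor linear-time weighted
counting when every variable has a different total weight.

\begin{thebibliography}{99}

\bibitem[Borassi(2016)]{Borassi16}
M.~Borassi. A note on the complexity of computing the number of reachable
vertices in a digraph. arXiv:1602.02129, 2016.

\bibitem[Broadrick et~al.(2024)]{Broadrick24}
O.~Broadrick, H.~Zhang, and G.~Van den Broeck. Polynomial semantics of tractable
probabilistic circuits. arXiv:2402.09085, 2024.

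\bibitem[Darwiche(2000)]{Darwiche00}
A.~Darwiche. On the tractable counting of theory models and its application to
belief revision and truth maintenance. arXiv:cs/0003044, 2000.

\bibitem[Darwiche(2001)]{Darwiche01}
A.~Darwiche. Decomposable negation normal form. \emph{Journal of the ACM},
48(4):608--647, 2001.

\bibitem[de Colnet and Meel(2026)]{deColnet26}
A.~de Colnet and K.~S. Meel. Towards practical FPRAS for \#DNNF.
arXiv:2612.46284, 2026.

\bibitem[Friesen and Domingos(2016)]{Friesen16}
A.~L. Friesen and P.~Domingos. The sum-product theorem: A foundation for
learning tractable models. In \emph{ICML}, pages 1909--1918, 2016.
arXiv:1611.03553.

\bibitem[Jerrum and Snir(1982)]{Jerrum82}
M.~Jerrum and M.~Snir. Some exact complexity results for straight-line
computations over semirings. \emph{Journal of the ACM}, 29(3):874--897, 1982.

\bibitem[Kimmig et~al.(2012)]{Kimmig12}
A.~Kimmig, G.~Van den Broeck, and L.~De Raedt. Algebraic model counting.
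arXiv:1211.4475, 2012.

\bibitem[Knuth(2011)]{Knuth11}
D.~E. Knuth. \emph{The Art of Computer Programming}, volume 4A.
Addison-Wesley, 2011.

\bibitem[Martens and Medabalimi(2014)]{Martens14}
J.~Martens and V.~Medabalimi. On the expressive efficiency of sum product
networks. arXiv:1411.7717, 2014.

\bibitem[Poon and Domingos(2011)]{Poon11}
H.~Poon and P.~Domingos. Sum-product networks: A new deep architecture. In
\emph{UAI}, 2011.

\bibitem[Shih et~al.(2019)]{Shih19}
A.~Shih, G.~Van den Broeck, P.~Beame, and A.~Amarilli. Smoothing structured
decomposable circuits. In \emph{NeurIPS}, 2019. arXiv:1906.00311.

\bibitem[Wang et~al.(2024)]{Wang24}
B.~Wang, D.~D. Mau\'a, G.~Van den Broeck, and Y.~Choi. A compositional atlas for
algebraic circuits. arXiv:2412.05481, 2024.

\bibitem[Williams(2005)]{Williams05}
R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its
implications. \emph{Theoretical Computer Science}, 348:357--365, 2005.

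\end{thebibliography}

\appendix

\section{Complexity of gap factors}
\label{app:hard}

The \emph{orthogonal vectors} problem gives two lists $A,B$ of $m$ vectors in
$\{0,1\}^\ell$ and asks whether some $a\in A$ and $b\in B$ have disjoint
supports. A randomized algorithm with running time
$m^{2-\varepsilon}\mathrm{poly}(\ell)$, for some $\varepsilon>0$, would refute
the randomized strong exponential time hypothesis \citep{Williams05}. The
reduction below uses the graph of \citet{Borassi16}, with a standard random
parity test added.

\begin{prop}
Consider decomposable SPFs with Boolean variables over the integers modulo $6$,
given as graphs without scope annotations. Suppose that, for SPFs of size at
most $s$, time $T(s)$ suffices to compute either all gap factors or the sum of
every node over its scope. Then orthogonal vectors can be solved in time
$O(m\ell)+T(O(m\ell))$, with one-sided error at most $1/2$.
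\end{prop}

\begin{proof}
Form $B'$ by keeping each entry of $B$ independently with probability $1/2$. For
each $b\in B'$, create a variable $X_b$ and a leaf holding the zero function of
$X_b$. For each coordinate $j$, let $g_j$ be the sum of the constant $0$ and the
leaves with $b_j=1$. For each $a\in A$, let $v_a$ be the sum of the constant $1$
and the nodes $g_j$ with $a_j=1$. Let the root be the sum of all $v_a$, and
discard nodes that it does not reach. This SPF has size $O(m\ell)$, and it is
decomposable because it has no products.

The scope of $v_a$ consists of those $X_b$ for which $b$ is not orthogonal to
$a$. Let $s_a$ be their number. Since $v_a$ is identically $1$, its sum over its
scope is $2^{s_a}$. This is also the gap factor of its edge to the constant $1$.
Reducing modulo $3$ gives $(-1)^{s_a}$, and hence the parity of $|B'|-s_a$, the
number of entries of $B'$ orthogonal to $a$. Accept if this number is odd for
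some $a$. If there is no orthogonal pair, it is always zero. If $a$ is
orthogonal to some entry of $B$, it is odd with probability $1/2$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Read OR and AND as addition and multiplication modulo $q$, and read the leaves
as $\{0,1\}$-valued. On any assignment, each OR node has at most one true child,
so every node keeps its Boolean value. The sum of the resulting SPF is therefore
the model count modulo $q$, and Theorem~\ref{thm:spt} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
For (i), work in the semiring $[0,\infty]$ with $0\cdot\infty=0$. Integration is
additive. By Tonelli's theorem, the integral of a term $a\phi_1\cdots\phi_k$ is
the product of $a$, the integrals of the $\phi_i$, and the numbers $\mu_j(\X_j)$
for the variables absent from the term. With this in place of \eqref{eq:term},
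the proof of Corollary~\ref{cor:unbounded} applies with $u_j$ set to
$\mu_j(\X_j)$. The evaluation uses only constants, leaf integrals and gap
factors, all of which are finite.

For (ii), the minimum of $S$ is the least of the minima of its terms. A term
$a+\phi_1+\dots+\phi_k$ on distinct variables has minimum
$a+\min\phi_1+\dots+\min\phi_k$. So it suffices to evaluate $S$ at the minima of
its leaves.
\end{proof}

\end{document}
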